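# Minimax Rates for the R-loss with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous-treatment R-learner of Zhang, Kong and Yang has two steps. It learns a centred effect that minimizes a generalized R-loss, and then anchors it by subtracting its value at a reference dose. We ask whether minimizing the R-loss is easier than estimating the anchored effect. In Hölder models we find both minimax rates up to constants. They differ by a power of $n$ exactly when the baseline outcome is smoother than the generalized propensity score and the two are too rough for oracle estimation of the anchored effect. The rate for the R-loss has three regimes and is asymmetric in the two nuisance smoothness indices. It is attained by restricting fine-scale bias corrections to estimated principal components of the propensity score. Learners that treat doses locally cannot realize the gain. We also find the rate for the centred effect under every $\mathcal L^s$ loss, $2\le s<\infty$, up to logarithms. It has an elbow in $s$, although the target is Hölder smooth.

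## 1 Introduction

When a treatment is a dose, a price or a duration, its effect varies with both the unit and the level given. With potential outcomes $Y^{(t)}$, covariates $X$ and reference dose $0$, this variation is described by
$$\tau(x,t)=E\big(Y^{(t)}-Y^{(0)}\mid X=x\big).$$
For binary treatments, the R-learner of Nie and Wager (2021) estimates $\tau$ through the residual decomposition of Robinson (1988). Kennedy et al. (2024) found the pointwise minimax rate in Hölder models, under conditions on the covariate density. Liu and Neykov (2026) showed that the $\mathcal L^2$ rate is the same and that the uniform rate differs only by a logarithm. For continuous treatments, Kaddour et al. (2021) and Zhang et al. (2022) gave R-learners and upper bounds that assume $n^{-1/4}$ nuisance rates. Bonvini and Kennedy (2022) gave higher-order corrections for the average response at a fixed dose. Zhang et al. observed that the generalized R-loss determines $\tau$ only up to a function of $x$. They therefore estimate the intermediary $\tilde\tau(x,t)=\tau(x,t)-E\{\tau(X,T)\mid X=x\}$ and then apply the zero-constraining operator $\mathscr C(u)(x,t)=u(x,t)-u(x,0)$.

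This article asks what the second step costs. In Hölder regression it costs nothing, because integrated and pointwise rates agree, and the binary theory suggests the same answer under confounding. We show that it can cost a power of $n$. One baseline function confounds all doses at once, so the bias, as a function of the dose, is close to a low-dimensional subspace. This subspace can be learned from $(X,T)$ at covariate scales where the propensity score itself cannot be estimated. Learning it improves the fit at most doses, but gives no better worst-case rate at a dose fixed in advance.

Our estimator starts from second-order estimating equations in the manner of Robins et al. (2008). Two earlier ideas are related to its spectral step. Wahl (2014) used a Hilbert–Schmidt bound to control the variance caused by a nuisance component in additive regression. Ćevid et al. (2020) used the alignment of confounding with leading principal components in linear models. Our lower bounds combine the mixtures of Robins et al. (2009) and Kennedy et al. (2024) with Assouad's method, as in Bonvini et al. (2023), and with a sparse-cluster argument like that of Shen et al. (2020). The rate we obtain for $\tau$ is the expected analogue of the binary rate. The main contributions are the faster rate for the R-loss and the rates between the two.

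### 1.1 Setup and notation

We observe $n$ independent copies of $Z=(X,T,Y)$, with $X\in[0,1]^d$ and $T\in[0,1]^q$. Zhang et al. take $q=1$. Let $f$ be the density of $X$ and $\varpi(t\mid x)$ the generalized propensity score. Put $\mu(x,t)=E(Y\mid X=x,T=t)$ and $m(x)=E(Y\mid X=x)$.

Fix $\alpha,\beta,p>0$ and $C_0\ge2$. The Hölder ball $\Lambda(p)$ consists of the functions whose derivatives up to order $\lceil p\rceil-1$ are bounded by $C_0$, those of top order being $(p-\lceil p\rceil+1)$-Hölder with constant $C_0$.

**Assumption 1 (Identification).** $Y=Y^{(T)}$, the family $\{Y^{(t)}\}$ is independent of $T$ given $X$, and $E(Y^{(t)}\mid X=x)$ is continuous. Thus $\tau=\mathscr C(\mu)$.

**Assumption 2 (Positivity and boundedness).** $1/C_0\le f,\varpi\le C_0$ and $|Y|\le C_0$.

**Assumption 3 (Smoothness).** $\varpi(t\mid\cdot)\in\Lambda(\alpha)$ for every $t$, $f\in\Lambda(\alpha\vee\beta)$, and $\mu(x,t)=g(x)+u^*(x,t)$ for some $g\in\Lambda(\beta)$ and $u^*\in\Lambda(p)$.

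All these functions are unknown, and $\varpi$ may be arbitrarily rough in $t$. Call this model $\mathcal M$. It allows the usual choice $(g,u^*)=(\mu(\cdot,0),\tau)$. Let $\tilde{\mathcal M}$ be the submodel in which one can take $(g,u^*)=(m,\tilde\tau)$, so that the intermediary is smooth, as Zhang et al. assume.

For functions, $\|\cdot\|_s$ is the Lebesgue $\mathcal L^s$ norm. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. Constants in $\lesssim$ and $\asymp$ depend only on $(d,q,\alpha,\beta,p,C_0,s)$, and $n$ is taken large.

## 2 Limits of continuous-treatment R-learning

### 2.1 The excess generalized R-loss

The generalized R-loss is
$$L_c(u)=E\big[Y-m(X)-u(X,T)+E\{u(X,T)\mid X\}\big]^2 .$$
Its minimizers include $\tau$, the intermediary $\tilde\tau=\mu-m$, and the centred effect
$$\bar\tau(x,t)=\mu(x,t)-\int\mu(x,t')\,dt' .$$
The excess loss satisfies
$$\mathcal E(u)=L_c(u)-L_c(\tau)=E\big[\mathrm{var}\{(u-\mu)(X,T)\mid X\}\big]\asymp\Big\|u-\int u\,dt-\bar\tau\Big\|_2^2. \tag{1}$$
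The last step uses Assumption 2 and the fact that a variance is the smallest mean square about a constant. Define
$$\kappa_0=2+\frac{d+q}{p},\qquad \kappa_1=\frac{\kappa_0}{2}+\frac{d}{2(\alpha+\beta)},\qquad \Delta=\min\Big\{\frac{q}{2p},\ \frac{(\beta-\alpha)_+}{\alpha+\beta}\Big\},$$
and
$$r_n=n^{-1/\max(\kappa_0,\,\kappa_1)},\qquad \tilde r_n=n^{-1/\max(\kappa_0,\,\kappa_1-\Delta)},\qquad r_{n,s}=\max\big(\tilde r_n,\ r_n^{1+2\Delta/s}\big).$$
Here $n^{-1/\kappa_0}$ is the oracle regression rate.

### 2.2 Anchoring and localizing in the dose

Call an estimator $\hat u$ *dose-local with radius* $\varrho$ if, for each $t$, the function $\hat u(\cdot,t)$ can be computed after hiding every $T_i$ farther than $\varrho$ from $t$. It may still use all covariates and outcomes.

**Proposition 1.**

(i) Every estimator satisfies $\sup_{\tilde{\mathcal M}}E\|\hat u-\tau\|_2^2\gtrsim r_n^2$.

(ii) Every dose-local estimator with radius $\varrho\lesssim r_n^{1/p}$ satisfies $\sup_{\tilde{\mathcal M}}E\,\mathcal E(\hat u)\gtrsim r_n^2$.

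Part (ii) covers every bandwidth whose smoothing bias is of order $r_n$ or less. It applies to corrections of any order made within such a window.

### 2.3 Pooling across doses

An informal calculation shows how pooling helps. Represent the dose by $K$ basis functions, and consider one covariate scale. Suppose that at this scale $\varpi$ fluctuates by $a$, $g$ fluctuates by $b$, and $N$ close pairs of observations are available. The confounding bias is a vector $\theta\in\mathbb R^K$. Ignoring it costs $a^2b^2$ in squared error, and estimating it costs $K/N$. Balancing these costs leads to $r_n$.

However, $\theta\theta^{\mathrm T}\preceq b^2\Sigma$, where $\Sigma$ is the covariance of the propensity fluctuations, and $\mathrm{tr}\,\Sigma\lesssim a^2$ for every $K$. The pairs estimate $\Sigma$ to spectral error $(K/N)^{1/2}$. Estimating $\theta$ only along the top $k$ estimated eigenvectors then costs
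$$\frac kN+\frac{a^2b^2}{k+1}+b^2\Big(\frac KN\Big)^{1/2}.$$
When $b\ll a$, this can be much smaller than both earlier costs. The next result limits the gain.

**Proposition 2.** For every estimator, the suprema over $\tilde{\mathcal M}$ of $E\,\mathcal E(\hat u)$ and of $E\|\hat u-\tilde\tau\|_2^2$ are $\gtrsim\tilde r_n^2$. For $2\le s<\infty$, the supremum of $E\|\hat u-\bar\tau\|_s$ is $\gtrsim r_{n,s}$.

## 3 A spectral sieve R-learner and its theoretical properties

Choose a target accuracy $\epsilon\in[\tilde r_n,r_n]$, and put $h=1/\lceil\epsilon^{-1/p}\rceil$ and $K=h^{-q}$. Divide the covariate space into cubes $Q$ of side $h$, and the dose space into $K$ cubes $I$ of side $h$. We work separately on each $Q$, with its uniform probability measure $\nu$.

Take polynomials of degree at most $p$ on $Q$, orthonormal for $\nu$. On each $I$, take polynomials of degree at most $p$, orthonormal for $dt$ and extended by zero. Let $\Psi(x,t)$ list their products, and put $\Gamma(x)=E(\Psi\mid X=x)$. The vector $\Psi$ has one block of fixed length for each $I$.

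At level $j\ge0$, divide $Q$ into cubes of side $\delta_j=2^{-j}h$, and set
$$a_j=\delta_j^\alpha,\qquad b_j=\delta_j^\beta,\qquad N_j=n^2h^d\delta_j^d,\qquad J=\min\{j\ge0:a_jb_j\le\epsilon\}.$$
Let $\Pi_j^{(i)}$ be the $\mathcal L^2(\nu)$ projection onto piecewise polynomials of degree at most $i$ at level $j$. With $\bar p=\lceil p+\alpha+\beta\rceil$ and $\Pi_j=\Pi_j^{(2\bar p)}$, define
$$D_0=\Pi_0,\qquad D_j=\Pi_j-\Pi_{j-1},\qquad D_j^+=\Pi_j^{(3\bar p)}-\Pi_{j-1}^{(\bar p)}\quad(j\ge1).$$
These are orthogonal projections, and we use the same symbols for their kernels.

For two disjoint folds of size $n'\asymp n$, let $\mathbb U$ be $(n'h^d)^{-2}$ times the sum over pairs $(Z,Z')$, one from each fold, with $X,X'\in Q$. A prime on a function denotes evaluation at $Z'$. For a residual $V=Y-\phi^{\mathrm T}\Psi$, put
$$\hat\theta_j(V)=\mathbb U\{\Psi\,D_j(X,X')\,(V-V')\},\qquad \theta_j(V)=E\hat\theta_j(V).$$
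The sum of all the $\theta_j(V)$ is $\int f^2\,\mathrm{cov}(\Psi,V\mid X=x)\,d\nu$. Up to a factor, this is the negative gradient of a weighted R-loss on $Q$.

Call $j\le J$ *fine* if $\epsilon<r_n$ and $K/N_j>\epsilon^2$, and *coarse* otherwise. At a fine level, let $\hat\Sigma_j$ be the symmetric part of $\mathbb U\{\Psi D_j^+(X,X')\Psi'^{\mathrm T}\}$. Let $F_j$ project onto the eigenvectors of its $k_j=\lfloor a_jb_jN_j^{1/2}\rfloor$ largest eigenvalues, or onto the whole space if $k_j$ exceeds the dimension. The denoised scores are
$$\tilde\theta_j=\hat\theta_j\ \text{ at coarse levels},\qquad \tilde\theta_j=F_j\hat\theta_j\ \text{ at fine levels}. \tag{2}$$
Algorithm 1 in §S1 takes a fixed number of Newton-type steps along $\sum_{j\le J}\tilde\theta_j$. Write $\hat u_\epsilon$ for its output.

**Theorem 1.** The following hold for all $\alpha,\beta,p>0$, with suprema over either $\mathcal M$ or $\tilde{\mathcal M}$.

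(i) *(R-loss).*
$$\inf_{\hat u}\sup E\,\mathcal E(\hat u)\asymp\tilde r_n^2,$$
and $\hat u_{\tilde r_n}$ attains this rate. Over $\tilde{\mathcal M}$, the minimax value of $E\|\hat u-\tilde\tau\|_2^2$ has the same order.

(ii) *(Anchored effect).*
$$\inf_{\hat u}\sup E\|\hat u-\tau\|_2^2\asymp r_n^2,$$
and $\mathscr C(\hat u_{r_n})$ attains this rate.

(iii) *(Intermediate losses).* For $2\le s<\infty$,
$$r_{n,s}\lesssim\inf_{\hat u}\sup E\|\hat u-\bar\tau\|_s\lesssim r_{n,s}\log^3n .$$

Anchoring therefore costs a power of $n$ if and only if $\beta>\alpha$ and $d/(\alpha+\beta)>\kappa_0$. The reciprocal exponent of $\tilde r_n$ is the largest of
$$2+\frac{d+q}{p},\qquad 1+\frac d{2p}+\frac d{2(\alpha+\beta)},\qquad \min\Big(1,\frac{2\alpha}{\alpha+\beta}\Big)+\frac{d+q}{2p}+\frac d{2(\alpha+\beta)} .$$
The first belongs to ordinary regression. The second is the binary-treatment value of Kennedy et al. (2024), and does not involve the dose. When $\beta>\alpha$, the third is the cost of learning the directions of confounding.

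The R-loss admits the oracle rate exactly when $d/(\alpha+\beta)\le\kappa_0+2\Delta$, whereas $\tau$ requires $d/(\alpha+\beta)\le\kappa_0$. For example, take $d=4$, $q=1$, $p=2$, $\alpha=0.3$ and $\beta=0.5$. Then $\tilde r_n$ is the oracle rate $n^{-2/9}$, while $r_n=n^{-4/19}$. Exchanging $\alpha$ and $\beta$ makes both rates $n^{-4/19}$.

Part (iii) describes how the gain disappears as the loss puts more weight on the worst doses. If $\Delta>0$ and $\kappa_1-\Delta\ge\kappa_0$, the exponent of $\tilde r_n$ persists up to $s=2(\kappa_1-\Delta)$, and then moves towards that of $r_n$. The slow rate for $\tau$ arises because the reference dose can be one of the few bad doses. Indeed, by (1), anchoring $\hat u_{\tilde r_n}$ at a dose $t'$ estimates $\mu(x,t)-\mu(x,t')$ with squared $\mathcal L^2$ risk $O(\tilde r_n^2)$ on average over $t'$.

The results have three limitations. The tuning uses the smoothness indices. The estimator for part (iii) uses an exhaustive search, whereas those for (i) and (ii) run in polynomial time. Finally, we do not treat covariate densities rougher than Assumption 3 allows; rough designs can change even the binary rate (Hou and Li, 2026).

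# Supplementary material

## S1 Formal algorithm and its variant for $\mathcal L^s$ losses

Let $H$ be the map on coefficients induced by $u\mapsto u-\int u\,dt$. The constants $L,C_1,\dots,C_4$ are sufficiently large and depend only on the model parameters.

**Algorithm 1 (Spectral sieve R-learner).**

*Step 1.* Split the data into $L+1$ pairs of folds, numbered $0,\dots,L$, and one spare fold, all of equal size.

*Step 2.* On each $Q$, use pair $0$ to compute $\hat G=\mathbb U(\Psi\Psi^{\mathrm T})$ and the $\hat\Sigma_j$.

*Step 3.* Set $\phi_0=0$. For $l=1,\dots,L$, compute (2) on pair $l$ with $V=Y-\phi_{l-1}^{\mathrm T}\Psi$. Let $\phi_l$ be
$$H\Big(\phi_{l-1}+\hat G^{-1}\sum_{j\le J}\tilde\theta_j\Big)$$
with each coordinate clipped to $[-C_1K^{-1/2},C_1K^{-1/2}]$. Use a generalized inverse if $\hat G$ is singular.

*Step 4.* Output $\hat u_\epsilon=\phi_L^{\mathrm T}\Psi$ on each $Q$.

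For a coefficient vector $v$, let $|v|_I$ be $K^{1/2}$ times the largest absolute coordinate in block $I$. Let $\|v\|_{(k)}$ be the average of the $k$ largest values of $|v|_I$.

For Theorem 1(iii), we replace the projection in (2) by a minimum-distance step in the spirit of Yatracos (1985). For $\epsilon<r_n$, put
$$\lambda=\lambda(\epsilon)=n^{-2}\epsilon^{-2(\kappa_1-\Delta)}\le1,\qquad k=\lceil K\lambda\rceil .$$
Let $\mathcal Y$ be the convex hull of the vectors with $k$ nonzero coordinates, lying in distinct blocks and equal to $\pm K^{1/2}/k$. Then $\|v\|_{(k)}=\max_{y\in\mathcal Y}y^{\mathrm T}v$. At a fine level, proceed as follows.

1. Choose $\Sigma_j'$ to minimize $\max_{y\in\mathcal Y}|y^{\mathrm T}(\Sigma_j'-\hat\Sigma_j)y|$ over positive semidefinite matrices with diagonal entries at most $C_2a_j^2/K$. Write $\|y\|_j=(y^{\mathrm T}\Sigma_j'y)^{1/2}$.
2. Let $\mathcal Y_j\subset\mathcal Y$ be a smallest $(\epsilon/b_j)$-net of $\mathcal Y$ for $\|\cdot\|_j$.
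3. Let $\tilde\theta_j$ minimize $\max_{y\in\mathcal Y_j}|y^{\mathrm T}(\theta-\hat\theta_j)|$ over
$$\Theta_j=\{\theta:|y^{\mathrm T}\theta|\le C_3b_j\|y\|_j+\epsilon\log n\ \text{ for all }y\in\mathcal Y\}.$$

Run this variant on a grid $\tilde r_n=\epsilon_0<\dots<\epsilon_R=r_n$ with $\epsilon_{i+1}\le2\epsilon_i$ and $R\lesssim\log n$. If the two rates agree, $R=0$. Start from $\hat u_{\epsilon_0}$. For $i=1,\dots,R$ in turn, clip the current function pointwise to the interval $\hat u_{\epsilon_i}\pm C_4\epsilon_i\log^2n$.

## S2 Proofs of propositions and theorems

### S2.1 Preliminaries

We use three published results.

* **Gaussian matrices** (Bandeira and van Handel, 2016, Theorem 3.1). Let a $K\times K$ matrix have independent centred Gaussian entries. Suppose the variances are at most $\sigma_*^2$ and have row and column sums at most $\sigma^2$. Then its expected spectral norm is $O\{\sigma+\sigma_*(\log K)^{1/2}\}$.
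* **Maurey's lemma** (Pisier, 1981). In a Hilbert space, the absolutely convex hull of $M$ vectors of norm at most $A$ is covered by $(2M+1)^{\lceil A^2/\varrho^2\rceil}$ balls of radius $\varrho$.
* **Least squares** (Györfi et al., 2002, Theorem 11.3). For a bounded response, consider least squares over a linear space of dimension $M$, truncated at the bound. Its mean integrated squared error is at most $O(M\log n/n)$ plus eight times the squared approximation error.

Fix $Q$ and $\epsilon$. All bounds below are uniform in both, and over $\mathcal M$. Put $n_h=nh^d$ and $\gamma=\min(\alpha,\beta,p,1)$. We have $J\lesssim\log n$ and $N_j=2^{-jd}n_h^2$. If $J\ge1$, then $a_Jb_J\asymp\epsilon$ and $N_J\epsilon^2/K\asymp n^2\epsilon^{2\kappa_1}$. Consequently
$$K/n_h\lesssim\epsilon^2,\qquad \sum_{j\text{ coarse}}(K/N_j)^{1/2}\lesssim\epsilon. \tag{S1}$$
The first bound holds because $\epsilon\ge n^{-1/\kappa_0}$. For the second, the sum is geometric. Its last term is $O(\epsilon)$ by the definition of coarse levels if $\epsilon<r_n$, and because $r_n\ge n^{-1/\kappa_1}$ otherwise. By (S1), a fine level has $j\ge1$ and $N_j\lesssim n_h$, that is, $n\delta_j^d\lesssim1$.

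Taylor expansion on each $Q\times I$ gives
$$u^*=\pi(x)+\phi^{*\mathrm T}\Psi+\eta,\qquad H\phi^*=\phi^*,\qquad |\phi^*|_I\le C_1,\qquad \|\eta\|_\infty\lesssim\epsilon,$$
where $\pi$ is a bounded polynomial of degree at most $p$. In particular, $|\bar\tau-\phi^{*\mathrm T}\Psi|\lesssim\epsilon$. For a clipped vector $\phi$, write
$$v=\phi^*-\phi,\qquad V=Y-\phi^{\mathrm T}\Psi=V_0+e,\qquad V_0=Y-u^*+\pi,\qquad e=v^{\mathrm T}\Psi+\eta .$$
Then $V$ is bounded, and $E(V_0\mid X,T)=g_Q(X)$ with $g_Q=g+\pi$.

Equivalence of norms on polynomials gives $|v|_I\asymp\sup_{Q\times I}|v^{\mathrm T}\Psi|$. Also,
$$\|v\|^2\asymp K^{-1}\sum_I|v|_I^2,\qquad \|v\|_{(K)}\lesssim\min(\|v\|,\|v\|_{(k)}),\qquad |Hv|_I\lesssim|v|_I+\|v\|_{(K)}.$$
The kernels $D_j$ and $D_j^+$ are $O(2^{jd})$. They vanish unless both arguments lie in one cube of level $(j-1)_+$. All our projections are uniformly bounded in supremum norm. Finally, put
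$$\Sigma_j=E\hat\Sigma_j=\int D_j^+(f\Gamma)\,D_j^+(f\Gamma)^{\mathrm T}d\nu .$$

### S2.2 Technical lemmas

**Lemma 1.** If $\epsilon<r_n$, then $K/N_J\lesssim\lambda a_J^4$ and
$$\sum_{j\le J}\Big(\frac{a_j^2b_j^2+Kb_j^4}{N_j}\Big)^{1/4}\lesssim\lambda^{1/4}\epsilon .$$
Moreover, $\sum_{j\text{ fine}}b_j^2\lesssim\epsilon$.

*Proof.* Since $\tilde r_n<r_n$, we have $\beta>\alpha$ and $d/(\alpha+\beta)>\kappa_0$. Hence $\alpha+\beta<\min(p,d/2)$ and $J\ge1$. As $\epsilon^{2\Delta}\asymp\max(1/K,b_J^2/a_J^2)$,
$$\lambda\asymp\frac{K\epsilon^{2\Delta}}{N_J\epsilon^2}\asymp\frac{a_J^2b_J^2+Kb_J^4}{N_J\epsilon^4}.$$
This gives the first claim and bounds the term $j=J$ of the sum.

The terms $a_j^2b_j^2/N_j$ increase geometrically in $j$. So do the terms $Kb_j^4/N_j$ if $\beta<d/4$. If $\beta\ge d/4$, then
$$Kb_j^4/N_j\le K/(n^2h^d)\asymp\lambda\epsilon^4\,\epsilon^{d/(\alpha+\beta)-2-2\Delta}.$$
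The last exponent is positive because $\kappa_0>2+2\Delta$. This power of $\epsilon$ absorbs the $O(\log n)$ terms of the sum.

At a fine level, $b_j^4\epsilon^2<Kb_j^4/N_j\lesssim\epsilon^4$. The final claim follows because $b_j$ is geometric. ∎

**Lemma 2.** The following hold for every block $I$ and every $j\ge1$.

(i) $|\sum_{i\le J}\theta_i(V_0)|_I\lesssim\epsilon$.

(ii) The diagonal entries of $\Sigma_j$ are at most $C_2a_j^2/K$. If $\|y\|=1$ or $y\in\mathcal Y$, then
$$|y^{\mathrm T}\theta_j(V_0)|\le C_3b_j(y^{\mathrm T}\Sigma_jy)^{1/2}+O(b_j^2).$$

(iii) $|\theta_j(e)|_I\lesssim a_j(\epsilon+|v|_I+\|v\|_{(K)})$.

(iv) Fix $x_Q\in Q$ and put $G=f(x_Q)^2\iint\Psi\Psi^{\mathrm T}\varpi(t\mid x_Q)\,dt\,d\nu$. There is a vector $\bar v$ with $H\bar v=0$ and $|\bar v|_I\lesssim\|v\|_{(K)}$ such that
$$|\theta_0(e)-G(v-\bar v)|_I\lesssim\epsilon+h^\gamma(|v|_I+\|v\|_{(K)}).$$

*Proof.* For any bounded $V$,
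$$\theta_j(V)=\int fE(\Psi V\mid x)\,D_jf\,d\nu-\int f\Gamma\,D_j\{fE(V\mid x)\}\,d\nu . \tag{S2}$$
Each coordinate of $K^{1/2}f\Gamma$ is a bounded polynomial of degree at most $p$ times a function of bounded $\alpha$-Hölder norm. It is therefore within $O(a_j)$ of a level-$j$ piecewise polynomial of degree at most $\bar p$. The same holds for $g_Q$ with error $O(b_j)$, and for $f$ with error $O(a_j\wedge b_j)$. Products of two such functions are approximated in degree $2\bar p$, with the larger of the two errors.

For (i), let $\Pi^\perp$ be the projection complementary to $\Pi_J$. The sum equals
$$\int\Pi^\perp(f\Gamma)\,\Pi^\perp(fg_Q)\,d\nu-\int\Pi^\perp(f\Gamma g_Q)\,\Pi^\perp f\,d\nu .$$
In $|\cdot|_I$, these terms are $O(a_Jb_J)$ and $O\{(a_J\vee b_J)(a_J\wedge b_J)\}$. Both are $O(\epsilon)$.

For (ii), the diagonal bound follows from $|D_j^+(f\Gamma)|_I\lesssim a_j$. Put
$$P=\Pi_{j-1}^{(\bar p)}g_Q,\qquad \psi=P\,D_jf-D_j(fg_Q).$$
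Then $\|\psi\|_\infty\lesssim b_j$. The function $\psi$ has degree at most $3\bar p$ at level $j$, and is orthogonal to piecewise polynomials of degree at most $\bar p$ at level $j-1$. Thus $D_j^+\psi=\psi$, and
$$\theta_j(V_0)=\int D_j^+(f\Gamma)\,\psi\,d\nu+\int f\Gamma\,(g_Q-P)\,D_jf\,d\nu .$$
Apply Cauchy–Schwarz to the first term. The coordinates of the second are $O(K^{-1/2}b_j^2)$, and the absolute coordinates of $y$ sum to $O(K^{1/2})$.

For (iii), move $D_j$ onto $f\Gamma$ in the second term of (S2). Then use $|E(\Psi e\mid x)|_I\lesssim\epsilon+|v|_I$ and $|E(e\mid x)|\lesssim\epsilon+\|v\|_{(K)}$.

For (iv), drop $\eta$ from $e$ in (S2), and freeze $f$ and $\varpi$ at $x_Q$. This makes an error of the stated size. Define $\bar v$ by
$$\bar v^{\mathrm T}\Psi=\int v^{\mathrm T}\Psi(x,t)\,\varpi(t\mid x_Q)\,dt .$$
This is a polynomial in $x$ of degree at most $p$, so $\Pi_0$ fixes it and $H\bar v=0$. The frozen expression is exactly $G(v-\bar v)$. ∎

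**Lemma 3.** For a fixed clipped $\phi$, we have $\hat\theta_j(V)-\theta_j(V)=A_j+B_j$, where
$$E|A_j|_I^2\lesssim2^{-2j\gamma}\epsilon^2,\qquad \|E(B_jB_j^{\mathrm T})\|\lesssim1/N_j .$$

*Proof.* Let $A_j$ and $B_j$ be the linear and degenerate parts in Hoeffding's decomposition. The linear part is the sum of the centred sample means of $h^{-d}1_Q(X)$ times
$$\Psi\,[V D_jf-D_j\{fE(V\mid x)\}]\qquad\text{and}\qquad D_j\{fE(\Psi V\mid x)\}-V D_j(f\Gamma).$$
Every scalar function to which $D_j$ is applied is bounded, and oscillates by $O(2^{-j\gamma})$ on cubes of level $(j-1)_+$. Each coordinate of $A_j$ therefore has variance $O(2^{-2j\gamma}/n_h)$. Now use (S1).

For a unit vector $y$, the variance of $y^{\mathrm T}B_j$ is at most a constant times
$$n_h^{-2}\iint E\{(y^{\mathrm T}\Psi)^2\mid x\}\,D_j(x,x')^2\,d\nu(x)\,d\nu(x')\lesssim2^{jd}/n_h^2 .\qquad∎$$

**Lemma 4.** For each pair of folds there is an event $\Omega$, of probability at least $1-n^{-2}$, with the following property. Let $j\le J$, and let $D$ be $D_j$, $D_j^+$ or, for $j=0$, the constant $1$. Suppose $|\zeta_i(Z)|\le w_i(T)$ for $i=1,2$, where $w_i$ is constant on dose cubes, $\int w_i\lesssim1$, and $w_i\le W_i$ with $W_i\ge1$. Put
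$$U=\mathbb U\{\zeta_1(Z)D(X,X')\zeta_2(Z')\},\qquad M=\frac{W_1W_2\log n}{N_j\wedge n_h}.$$
Then for all $z>0$,
$$\mathrm{pr}\big[\Omega\cap\{|U-EU|>C(\sqrt{Mz}+Mz)\}\big]\le4e^{-z}.$$

*Proof.* Let $\Omega$ be the event that the second fold has at most $Cn_h/K$ points in each $Q\times I$, and at most $C(\log n+n\delta_j^d)$ points in each cube of each level $j\le J$. Chernoff's bound and (S1) give its probability.

Sum over the second fold to define
$$B(x)=(n'h^d)^{-1}\sum D(x,X')\zeta_2(Z').$$
On $\Omega$, we have $\int|B|\,d\nu\lesssim1$ and $\|B\|_\infty\lesssim n_hM/W_1$. Given the second fold, $U$ is thus a sum of independent terms of size $O(M)$ whose absolute means sum to $O(1)$. Its conditional variance is $O(M)$.

The conditional mean of $U$ is a sum of independent terms from the second fold. They have size $O(W_2/n_h)=O(M)$, and their absolute means sum to $O(1)$. Apply Bernstein's inequality to each of the two sums. ∎

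**Lemma 5.** At a fine level, $E\|\hat\Sigma_j-\Sigma_j\|\lesssim(K/N_j)^{1/2}$.

*Proof.* It suffices to treat the matrix before symmetrization. Its mean given the covariates is $\mathbb U\{\Gamma D_j^+(X,X')\Gamma'^{\mathrm T}\}$. Since $\|\Gamma\|\lesssim1$, Hoeffding's decomposition bounds the expected squared Frobenius distance of this matrix from $\Sigma_j$ by $O(1/n_h+1/N_j)=O(1/N_j)$.

Now condition on the covariates. Number the observations of each fold within each cube of level $j-1$. Let $M_{ii'}$ count the cubes with at least $i$ observations from the first fold and $i'$ from the second. The $M_{ii'}$ pairs numbered $(i,i')$ are conditionally independent.

Fix a position within the row blocks and a position within the column blocks; there are $O(1)$ choices. In the resulting $K\times K$ submatrix, each pair contributes one entry of size $O(K/N_j)$. Each location of that entry has conditional probability $O(K^{-2})$.

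Symmetrize the centred sum with independent Gaussian multipliers. Given the doses, the result has independent Gaussian entries. The variance at a location is at most $C(K/N_j)^2$ times the number of pairs there. A maximum of polynomially many Bernoulli sums, each of mean at most $A$, has expectation $O(A+\log n)$. We apply this to the row, column and entry counts. The Gaussian matrix bound then shows that the centred sum has conditional expected norm at most a constant times
$$\frac K{N_j}\big\{(M_{ii'}/K)^{1/2}+1(M_{ii'}>0)\log n\big\}.$$

Since $n\delta_j^d\lesssim1$,
$$EM_{ii'}\le2^{jd}\frac{(Cn\delta_j^d)^{i+i'}}{i!\,i'!}\le N_j\frac{C^{i+i'}}{i!\,i'!},$$
where $C$ may change between the two bounds. Also, $\sum_{i,i'}1(M_{ii'}>0)$ is at most the product of the largest cube counts in the two folds, which has mean $O(\log^2n)$. Summing over $(i,i')$ gives
$$O\{(K/N_j)^{1/2}+(K/N_j)\log^3n\}.$$
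By Lemma 1, $K/N_j$ is polynomially small, so the first term dominates. ∎

**Lemma 6.** Let $v_l=\phi^*-\phi_l$, and let $S_l=\sum_{j\le J}\{\tilde\theta_j-\theta_j(V)\}$ be the score error at step $l$. There is a $c>0$, not depending on $L$, such that with probability $1-O(n^{-2})$, for all $l$ and $I$,
$$|v_l|_I\lesssim\epsilon+n^{-c}\big(|v_{l-1}|_I+\|v_{l-1}\|_{(K)}\big)+|S_l|_I+\|S_l\|_{(K)} . \tag{S3}$$

*Proof.* Both $G$ and $\hat G$ are block diagonal, and the eigenvalues of $G$ lie in $[C_0^{-3},C_0^3]$. The entries of $E\hat G-G$ are $O(h^\gamma)$. Lemma 4, with $W_1\asymp K$ and $W_2=1$, bounds all entries of $\hat G-E\hat G$ by $O(\epsilon\log n)$ with the stated probability.

Write $v=v_{l-1}$. By Lemma 2(i), (iii) and (iv),
$$\sum_{j\le J}\theta_j(V)=G(v-\bar v)+\rho,\qquad |\rho|_I\lesssim\epsilon+h^\gamma(|v|_I+\|v\|_{(K)}).$$
Since $H\phi^*=\phi^*$ and $H\bar v=0$, the update before clipping differs from $\phi^*$ by
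$$H\hat G^{-1}\{(G-\hat G)(v-\bar v)+\rho+S_l\}.$$
This satisfies (S3), and clipping does not increase the error in any coordinate. ∎

### S2.3 Proof of Propositions 1 and 2

**Construction.** Suppose first that $\kappa_1>\kappa_0$, and let $\epsilon\le r_n$. Choose $h\asymp\epsilon^{1/p}$ with $1/h$ an even integer. For a small constant $c$, put
$$\delta=h^{p/(\alpha+\beta)},\qquad a=c\delta^\alpha,\qquad b=c\delta^\beta .$$
Since $d/(\alpha+\beta)>\kappa_1>d/p$, we have $\delta\le h$ and $n\delta^d\to0$. Let $X$ be uniform and $Y\in\{-1,1\}$.

Let $\chi_Q$ be a fixed nonzero smooth bump rescaled to the interior of $Q$. Choose a smooth function $B$, supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}B(x-z)^2=1$. For independent uniform signs $\sigma_{Q,z}$, put
$$\xi(x)=\sum_z\sigma_{Q,z}B(x/\delta-z),\qquad x\in Q .$$
The field $\xi$ is bounded and symmetric in law, and $E\xi(x)^2=1$.

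Fix a small nonzero smooth function $u_0$, supported in $(1/2,1)^q$, with integral zero. Let $\mathcal I$ be a family of congruent cubes in $[0,1/2]^q$ with disjoint interiors. Let $\varphi_I$ be a fixed nonzero smooth function of integral zero, rescaled to have support in the interior of $I$. For signs $\omega_{Q,I}$, put
$$w_Q=\sum_{I\in\mathcal I}\omega_{Q,I}\varphi_I,\qquad \varsigma=\|w_Q\|_2^2/\|u_0\|_2^2 .$$
The number $\varsigma$ is bounded and does not depend on $\omega$. On $Q$, define
$$\varpi=1+a\chi_Q\xi\,(w_Q+ab\,\varsigma\chi_Q^2u_0),\qquad m=b\chi_Q\xi,\qquad \tilde\tau=u_0-ab\,\chi_Q^2w_Q,\qquad \mu=m+\tilde\tau .$$
Direct integration gives $\int\varpi\,dt=1$ and $\int\tilde\tau\varpi\,dt=\int\tilde\tau\,dt=0$. So $m$ and $\tilde\tau$ have their stated meanings, and $\bar\tau=\tilde\tau$.

Derivatives of order $i$ of $\chi_Q\xi$ are $O(\delta^{-i})$, and those of $\chi_Q^2w_Q$ are $O(h^{-i})$. Since $ab=c^2h^p$, all these laws lie in $\tilde{\mathcal M}$ for small $c$. Let $P_\omega$ be the law of the sample, averaged over $\sigma$.

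**Distance between neighbours.** Let $\omega$ and $\omega'$ differ only at $(Q,I)$, and let $\lambda'$ be the total volume of the other cubes in $\mathcal I$. We claim that the squared Hellinger distance satisfies
$$\mathrm{Hel}^2(P_\omega,P_{\omega'})\lesssim n^2h^d\delta^d\,|I|\,(a^2b^2+a^4\lambda')\asymp c^4n^2\epsilon^{2\kappa_1}\frac{|I|}{h^q}\Big(1+\frac{a^2}{b^2}\lambda'\Big), \tag{S4}$$
with constants that do not depend on $c$.

Condition on the covariates. Join two points of $Q$ when their supremum distance is less than $2\delta$. Different connected components use different signs $\sigma$, so the mixture likelihood factorizes over components. With respect to the uniform law on $(t,y)$, a component of size $k$ has density
$$p_\omega=E_\sigma\prod_{i=1}^k\varpi(t_i\mid x_i)\{1+y_i\mu(x_i,t_i)\}\ge4^{-k}.$$
For $k=1$ this equals $1+y(1+a^2b^2\varsigma\chi_Q^4)u_0$, which does not depend on $\omega$.

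For $k\ge2$, regard $p_\omega-p_{\omega'}$ as a polynomial in $(a,b)$. Its absolute coefficients sum to at most $C^k$, and it has four further properties.

* It is zero unless some $t_i$ lies in $I$.
* It vanishes at $a=0$.
* It is unchanged by $(a,b)\mapsto(-a,-b)$, because $\xi$ is symmetric.
* If no $t_i$ lies in another cube of $\mathcal I$, it vanishes at $b=0$. In that case, changing $\omega_{Q,I}$ has the same effect as changing the sign of $\xi$.

Every monomial is therefore divisible by $a^2$ or $ab$, and in the last case by $ab$. Integrating over the $(t_i,y_i)$ gives
$$\int\frac{(p_\omega-p_{\omega'})^2}{p_\omega}\le C^k|I|\,(a^2b^2+a^4\lambda').$$
By counting spanning trees, the expected number of components of size $k$ is at most
$$\binom nk k^{k-2}h^d(4\delta)^{d(k-1)}\le C^knh^d(n\delta^d)^{k-1}.$$
Squared Hellinger distance is subadditive over independent factors. Averaging over the covariates and summing over $k\ge2$ proves (S4), since $n\delta^d\to0$.

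**Four families.** The right side of (S4) is $O(c^4)$ for each of the following choices.

| Family | Cubes in $\mathcal I$ | $\epsilon$ |
|---|---|---|
| A | $[0,1/2]^q$ alone | $n^{-1/\{\kappa_1-q/(2p)\}}$ |
| B | all cubes of side $h$ in $[0,1/2]^q$ | $n^{-1/\{\kappa_1-(\beta-\alpha)_+/(\alpha+\beta)\}}$ |
| C | $\max\{1,\lfloor(2h)^{-q}\min(1,b^2/a^2)\rfloor\}$ of those cubes | $r_n$ |
| D | $[0,h]^q$ alone | $r_n$ |

In family D we instead take $\varphi_I$ smooth, of integral zero, supported in $[0,h)^q$ and with $\varphi_I(0)=1$. The construction and (S4) are unaffected.

Fix $c$ so small that neighbouring mixtures are within total variation $1/2$. Under the uniform prior on $\omega$, any guess of a coordinate is then wrong with probability at least $1/4$. The fraction $W$ of wrong guesses satisfies $EW^{1/s}\ge EW\ge1/4$.

**Proposition 2.** Guess $\omega_{Q,I}$ by the sign of $-\iint\hat u\,\chi_Q^2\varphi_I$. By Hölder's inequality, a wrong guess forces $\int_{Q\times I}|\hat u-\bar\tau|^s\gtrsim\epsilon^s|Q\times I|$. Hence
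$$\|\hat u-\bar\tau\|_s^s\gtrsim\epsilon^s\,W\sum_{I\in\mathcal I}|I| . \tag{S5}$$
Replacing $\hat u$ by $\hat u-\int\hat u\,dt$ leaves the guesses unchanged. By (1), the right side of (S5) with $s=2$ also bounds $\mathcal E(\hat u)$ from below.

Families A and B have total volume $2^{-q}$, and the larger of their values of $\epsilon$ is $n^{-1/(\kappa_1-\Delta)}$. Family C has total volume of order $r_n^{2\Delta}$, and gives the $\mathcal L^s$ bound $r_n^{1+2\Delta/s}$.

**Proposition 1(i).** In family D, $\int\tau(x,t)\,dt=ab\,\omega_{Q,I}\chi_Q^2(x)$ on $Q$. Guessing by the sign of $\iint\hat u\chi_Q^2$ gives $\|\hat u-\tau\|_2^2\gtrsim r_n^2W$.

**Proposition 1(ii).** Take $\epsilon=r_n$. Choose cubes of side $h$ in $[0,1/4]^q$ that are more than $\varrho$ apart and have total volume of order one. This is possible because $\varrho\lesssim h$.

The guess of $\omega_{Q,I}$ in (S5) uses only the data with doses hidden outside the $\varrho$-neighbourhood of $I$. Given $X$ and $\sigma$, the law of such an observation is determined by $m$ and by the restriction of $(\varpi,\mu)$ to that neighbourhood. These are the same as for the family $\{I\}$, since $u_0$ and the other bumps vanish there. By data processing, (S4) holds for the censored sample with $\lambda'=0$. Each guess is thus wrong with probability at least $1/4$, and (S5) applies.

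**The oracle term.** For arbitrary $\kappa_0$ and $\kappa_1$, take $\epsilon=n^{-1/\kappa_0}$, $\varpi=1$, $m=0$ and $\tilde\tau=-c^2h^p\chi_Q^2w_Q$, with the cubes of family B or D. Neighbours satisfy $\mathrm{Hel}^2\lesssim c^4nh^{2p+d+q}\lesssim c^4$. The same guesses give all the lower bounds with rate $n^{-1/\kappa_0}$. This supplies the remaining term of $\tilde r_n$ and settles the case $\kappa_1\le\kappa_0$. ∎

### S2.4 Proof of Theorem 1

The lower bounds are Propositions 1 and 2. For the upper bounds, note that clipping keeps all estimators bounded. Events of probability $O(1/n)$ therefore contribute negligibly. At step $l$ we condition on the earlier folds, which fixes $V$ and the denoisers. We take $L$ large enough that $L$ polynomial contractions reduce the initial error, which is $O(1)$, to $O(1/n)$.

**Part (i).** Take $\epsilon=\tilde r_n$. By Lemma 3 and (S1), the coarse levels contribute $O(\epsilon)$ to $(E\|S_l\|^2)^{1/2}$. At a fine level,
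$$\tilde\theta_j-\theta_j(V)=F_j(A_j+B_j)-(\mathrm{Id}-F_j)\{\theta_j(V_0)+\theta_j(e)\}.$$
If $y$ is a unit vector with $F_jy=0$, Weyl's inequality gives
$$y^{\mathrm T}\Sigma_jy\le\frac{\mathrm{tr}\,\Sigma_j}{k_j+1}+2\|\hat\Sigma_j-\Sigma_j\| .$$
Lemma 2(ii) gives $\mathrm{tr}\,\Sigma_j\lesssim a_j^2$. By Lemmas 2, 3 and 5,
$$E\|\tilde\theta_j-\theta_j(V)\|^2\lesssim\Big\{\frac{k_j}{N_j}+\frac{a_j^2b_j^2}{k_j+1}+b_j^2\Big(\frac K{N_j}\Big)^{1/2}\Big\}+b_j^4+2^{-2j\gamma}\epsilon^2+a_j^2\big(\epsilon^2+E\|v_{l-1}\|^2\big).$$
By the choice of $k_j$, the term in braces is of order at most $\{(a_j^2b_j^2+Kb_j^4)/N_j\}^{1/2}$. Take square roots and sum over $j$, using Lemma 1:
$$(E\|S_l\|^2)^{1/2}\lesssim\epsilon+h^\alpha(E\|v_{l-1}\|^2)^{1/2}.$$
Iterating (S3) in root mean square gives $E\|v_L\|^2\lesssim\epsilon^2$. Averaging over $Q$ gives $E\|\hat u_\epsilon-\bar\tau\|_2^2\lesssim\epsilon^2$, and (1) bounds the excess R-loss.

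In $\tilde{\mathcal M}$ we have $\tilde\tau=\bar\tau-E(\bar\tau\mid X)$, and $E(\bar\tau\mid X=x)=-\int\tilde\tau(x,t)\,dt$ belongs to $\Lambda(p)$. On the spare fold, regress $\hat u_\epsilon(X,T)$ on piecewise polynomials in $X$ of degree at most $p$ over the cubes $Q$, and truncate the fit. The approximation error is $O(h^p+\|\hat u_\epsilon-\bar\tau\|_2)$. The stochastic term in the least squares bound is $O(h^{-d}\log n/n)=O(\epsilon^2)$. Subtracting the fit from $\hat u_\epsilon$ therefore estimates $\tilde\tau$ with squared risk $O(\epsilon^2)$.

**Part (ii).** Take $\epsilon=r_n$, so that every level is coarse. Lemma 3 and (S1) give $\max_IE|S_l|_I^2\lesssim\epsilon^2$. Iterating (S3) gives $\max_IE|v_L|_I^2\lesssim\epsilon^2$. This includes the block containing $t=0$, and $\mathscr C(\bar\tau)=\tau$, so the claim follows.

**Part (iii).** Fix $\epsilon$ on the grid of §S1. Each concentration bound below holds with probability $1-O(n^{-2})$. There are $O(n)$ combinations of cube, level, step and grid point, so all the bounds hold together with probability $1-O(1/n)$.

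*Coarse levels.* Apply Lemma 4 to the two terms in each coordinate of $K^{1/2}\hat\theta_j$, with $W_1\asymp K$, $W_2\asymp1$ and $z\asymp\log n$. By (S1),
$$\max_I|\hat\theta_j-\theta_j(V)|_I\lesssim\epsilon\log n .$$
When $\epsilon=r_n$, summing over $j$ and iterating (S3) gives
$$\|\hat u_{r_n}-\bar\tau\|_\infty\le C_4r_n\log^2n. \tag{S6}$$

*Fine levels: the constraint set.* Let $\epsilon<r_n$. For $y\in\mathcal Y$, the function $y^{\mathrm T}\Psi$ has an envelope as in Lemma 4, with bound $O(K/k)$. The set $\mathcal Y$ has at most $(CK)^k$ vertices. Apply Lemma 4 to all pairs of vertices with $z\asymp k\log n$, and use bilinearity. Since $K/(\lambda N_j)$ is polynomially small by Lemma 1,
$$\max_{y\in\mathcal Y}|y^{\mathrm T}(\hat\Sigma_j-\Sigma_j)y|\lesssim\Big(\frac K{\lambda N_j}\Big)^{1/2}\log n\lesssim\frac{\epsilon^2\log n}{b_j^2}.$$
The matrix $\Sigma_j$ is feasible in the definition of $\Sigma_j'$, so the same bound holds for $\Sigma_j'-\Sigma_j$. By Lemma 2(ii) and $b_j^2\lesssim\epsilon$,
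$$|y^{\mathrm T}\theta_j(V_0)|\le C_3b_j\|y\|_j+O(\epsilon\log^{1/2}n),\qquad y\in\mathcal Y .$$
Hence $\theta_j(V_0)\in\Theta_j$.

*Fine levels: the noise.* The set $\mathcal Y$ lies in the absolutely convex hull of $K^{1/2}$ times the coordinate vectors, each of which has $\|\cdot\|_j$-norm $O(a_j)$. Since $a_jb_j\gtrsim\epsilon$, Maurey's lemma gives
$$\log|\mathcal Y_j|\lesssim(a_jb_j/\epsilon)^2\log n .$$
Apply Lemma 4 with $z$ of this order, $W_1\asymp K/k\le1/\lambda$ and $W_2\asymp1$. Lemma 1 gives $Mz\lesssim\epsilon^2\log^2n$, and so
$$\max_{y\in\mathcal Y_j}|y^{\mathrm T}\{\hat\theta_j-\theta_j(V)\}|\lesssim\epsilon\log n .$$

*Fine levels: the error.* Put $\vartheta=\tilde\theta_j-\theta_j(V_0)$. Given $y\in\mathcal Y$, choose $y_0\in\mathcal Y_j$ with $\|y-y_0\|_j\le\epsilon/b_j$. The minimizing property of $\tilde\theta_j$ gives
$$|y_0^{\mathrm T}\vartheta|\lesssim\epsilon\log n+\|\theta_j(e)\|_{(k)}.$$
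Both $\tilde\theta_j$ and $\theta_j(V_0)$ lie in $\Theta_j$, and $(y-y_0)/2\in\mathcal Y$. Thus $|(y-y_0)^{\mathrm T}\vartheta|\lesssim\epsilon\log n$. Maximize over $y$, use Lemma 2(iii), and sum over all levels:
$$\|S_l\|_{(k)}\lesssim\epsilon\log^2n+h^\alpha\|v_{l-1}\|_{(k)} .$$
Iterating (S3) gives $\|v_L\|_{(k)}\lesssim\epsilon\log^2n$ on every $Q$. At most $k-1\le K\lambda$ blocks have $|v_L|_I>\|v_L\|_{(k)}$. Therefore
$$\mathrm{vol}\{(x,t):|\hat u_\epsilon-\bar\tau|>C_4\epsilon\log^2n\}\le\lambda(\epsilon). \tag{S7}$$

*Combining the grid.* Call $i$ bad at $(x,t)$ if that point lies in the set in (S7) for $\epsilon_i$. By (S6), $R$ is never bad. Clipping to an interval that contains $\bar\tau(x,t)$ cannot increase the error. The final error is thus at most $2C_4\epsilon_{i+1}\log^2n$ where $i$ is the largest bad index, and at most $C_4\tilde r_n\log^2n$ where no index is bad. It follows that
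$$\|\hat u-\bar\tau\|_s^s\lesssim(\log n)^{2s}\Big\{\tilde r_n^s+\sum_{i<R}\epsilon_i^s\lambda(\epsilon_i)\Big\}.$$
If $R=0$, this is the required bound. Otherwise, $\epsilon^s\lambda(\epsilon)$ is a power function of $\epsilon$, so it is largest at an endpoint of $[\tilde r_n,r_n]$. There $\lambda(\tilde r_n)\le1$ and $\lambda(r_n)=r_n^{2\Delta}$. Since $R\lesssim\log n$, we obtain $\|\hat u-\bar\tau\|_s\lesssim r_{n,s}\log^3n$. ∎
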